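\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}
\def\cT{\mathcal{T}}

\title{Optimally Pruning Decision Tree Ensembles:\\ A Proof by One Rounding Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of pruning an ensemble of decision trees when features are costly and are shared among the trees. Nan, Wang and Saligrama modeled it as a 0-1 integer program and used network matrices and total unimodularity to argue that its linear relaxation is exact. We give a direct proof of a few lines. Given a fractional solution, cut each root-to-leaf path at its first node of positive value, and round every feature variable down. The result is feasible and keeps every tight constraint tight, so an extreme point must equal its own rounding. The same rule turns any optimal solution of the relaxation into an optimal pruning in linear time.
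\end{abstract}

\section{Introduction}
A deployed classifier often has to pay, in time or money, for each feature it reads. In an ensemble of decision trees a feature is paid for once per example, however many trees ask for it. The saving from removing a subtree therefore depends on what remains in the other trees, and the trees have to be pruned together.

Nan et al.\ \cite{NWS} expressed this joint pruning problem as an integer program. Their main result \cite[Theorem 4.2]{NWS} is the integrality of its linear relaxation. Their proof has three stages. It converts the equations of each tree to network form by a construction from \cite{SHJ}. It then applies a partition criterion for total unimodularity to handle the constraints that couple the trees. Finally it invokes the integrality theorem for totally unimodular systems.

Our contribution is to replace all three stages by one explicit rounding rule, checked directly against the constraints. The whole proof is Lemma~\ref{lem:round} and Theorem~\ref{thm:main}. It uses no matrices, change of variables, induction or randomization. Integrality of the extreme points follows from the definition of an extreme point alone.

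\section{Related Work}
Sherali et al.\ \cite{SHJ} gave a 0-1 model for pruning a single tree, showed that it is totally unimodular, and solved it as a shortest-path problem. Nan et al.\ \cite{NWS} added feature costs and ensembles. Their conference version \cite[Theorem 3.2]{NWS2} adds a linear term for computation cost and again argues through network matrices and total unimodularity. We know of no other proof for ensembles. Ours applies to every linear objective, so it covers both versions.

The kind of argument we use has precedents for other polytopes. Roth et al.\ \cite{RRV} prove integrality of the stable marriage polytope by giving each man his best partner of positive weight, a close analogue of taking the first positive node on a path. Teo and Sethuraman \cite{TS} and Bertsimas et al.\ \cite{BTV} prove integrality results by rounding all variables against one random threshold. Our rule can be viewed as such a rounding with the threshold fixed at an endpoint. It works because, in terms of path sums, the constraints are order relations, as in Stanley's order polytope \cite{Stanley}. We claim only the application to the pruning program, and we rely on none of these results.

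\section{Background and Notations}
We follow \cite{NWS}. There are $N$ labeled examples, $K$ features with costs $c_1,\dots,c_K$, and $T$ finite rooted decision trees $\cT_1,\dots,\cT_T$. Each internal node tests one feature, and each example follows one root-to-leaf path in each tree. Nodes of different trees have different names, so node variables need no tree index. We write $[n]=\{1,\dots,n\}$ and use the following notation:

\medskip
$p(h)\equiv$ the proper ancestors of node $h$ in its tree.

$\tilde{\cT}_t\equiv$ the leaves of $\cT_t$.

$e_h\equiv$ the number of examples misclassified at $h$ if $h$ is made a leaf.

$K_{t,i}\equiv$ the features tested on the path of example $i$ in $\cT_t$.

$u_{t,k,i}\equiv$ the first node on that path to test feature $k$, for $k\in K_{t,i}$.
\medskip

The \emph{node variable} $z_h$ records whether $h$ is a leaf after pruning. The \emph{feature variables} $w^{(t)}_{k,i}$ and $w_{k,i}$ record whether example $i$ reads feature $k$ in tree $t$ and in the whole ensemble, respectively.

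An inequality is \emph{tight} at a point if it holds there with equality. A point of a convex set is \emph{extreme} if it is not the midpoint of two distinct points of the set.

\section{Rounding with Feature Costs}
The ensemble pruning program, called (IP3) in \cite{NWS}, minimizes
\[
\frac{1}{NT}\sum_{t=1}^T\sum_{h\in\cT_t}e_hz_h+\frac{\lambda}{N}\sum_{k=1}^K\sum_{i=1}^N c_kw_{k,i}
\]
over the 0-1 vectors $x=(z,w)$ that satisfy, for all $t\in[T]$ and $i\in[N]$,
\begin{align}
z_h+\sum_{u\in p(h)}z_u&=1 && h\in\tilde{\cT}_t, \label{eq:leaf}\\
w^{(t)}_{k,i}+z_h+\sum_{u\in p(h)}z_u&=1 && k\in K_{t,i},\ h=u_{t,k,i}, \label{eq:feature}\\
w^{(t)}_{k,i}&\le w_{k,i} && k\in[K]. \label{eq:share}
\end{align}
The relaxation lets every variable range over $[0,1]$. Let $P$ be its feasible set.

\paragraph{The rounding rule:} For $x\in P$, define a 0-1 vector $\hat x=(\hat z,\hat w)$ by
\[
\hat z_h=\begin{cases}
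1&\text{if $z_h>0$ and $z_u=0$ for all $u\in p(h)$},\\
0&\text{otherwise},
\end{cases}
\]
and by $\hat w^{(t)}_{k,i}=\lfloor w^{(t)}_{k,i}\rfloor$ and $\hat w_{k,i}=\lfloor w_{k,i}\rfloor$.

\begin{lemma}\label{lem:round}
If $x\in P$, then $\hat x\in P$, and every inequality defining $P$ that is tight at $x$ is tight at $\hat x$.
\end{lemma}
\begin{proof}
On a path starting at a root, the rule selects the first node with positive $z$, if there is one. So the sum of $\hat z$ on the path is $1$ if the sum of $z$ is positive, and $0$ otherwise. This gives \eqref{eq:leaf}.

In \eqref{eq:feature}, either $w^{(t)}_{k,i}=1$ and the path sum is zero, or $w^{(t)}_{k,i}<1$ and the path sum is positive. After rounding, the equation reads $1+0=1$ or $0+1=1$.

In \eqref{eq:share}, rounding both sides down preserves both ``$\le$'' and ``$=$''.

For the bounds, a variable equal to $0$ or $1$ keeps its value. The only case to check is $z_h=1$, where \eqref{eq:leaf} for a leaf at or below $h$ forces $z_u=0$ for all $u\in p(h)$.
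\end{proof}

As an illustration, take the first tree in Figure 1 of \cite{NWS}. Node 1 tests feature 1 and has children 2 and 3. Node 3 tests feature 2 and has children 4 and 5. A single example goes to node 4. The rows below show a fractional point, its rounding, and the point one equal step in the opposite direction:
\[
\begin{array}{c|ccccc|cc}
 & z_1&z_2&z_3&z_4&z_5& w^{(1)}_{1,1}=w_{1,1} & w^{(1)}_{2,1}=w_{2,1}\\ \hline
x & 0&1&0.5&0.5&0.5&1&0.5\\
\hat x & 0&1&1&0&0&1&0\\
2x-\hat x & 0&1&0&1&1&1&1
\end{array}
\]
Here $x$ lies midway between the tree pruned at node 3 and the unpruned tree, so it is not extreme. In general a short step is possible in both directions, and this yields the theorem.

\begin{theorem}\label{thm:main}
Every extreme point of $P$ is integral. Consequently, for every linear objective, the relaxation and the integer program have the same optimal value, and the optimal solutions of the relaxation are exactly the convex combinations of optimal solutions of the integer program.
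\end{theorem}
\begin{proof}
Let $x\in P$. By Lemma~\ref{lem:round}, the equations and the inequalities tight at $x$ hold with equality at both $x$ and $\hat x$. The finitely many other inequalities are strict at $x$. Hence, for small $\varepsilon>0$,
\begin{equation}\label{eq:step}
x\pm\varepsilon(\hat x-x)\in P.
\end{equation}
If $x$ is extreme, this forces $x=\hat x$, so $x$ is integral.

The optimal solutions of the relaxation form a face of the polytope $P$, so they are the convex combinations of the optimal extreme points. These are feasible for the integer program, whose feasible set lies in $P$. The remaining claims follow.
\end{proof}

\paragraph{Ties:} The statement in \cite{NWS} says that the relaxation has ``only'' integral optimal solutions. This has to be read as a statement about extreme (basic) optimal solutions, which is also what total unimodularity gives. The word is dropped in \cite{NWS2}. Theorem~\ref{thm:main} settles the literal reading as well: all optimal solutions of the relaxation are integral if and only if (IP3) has a unique optimum, because the midpoint of two distinct 0-1 optima is a fractional optimum.

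Such ties do occur. Take one tree whose only split separates two examples with different labels, and let $K=1$, $c_1=1$ and $\lambda=1/2$. If the root variable is $1-s$, then both leaf variables and both $w^{(1)}_{1,i}$ equal $s$, and $w_{1,i}\ge s$. The objective is at least $(1-s)/2+s/2=1/2$, with equality when $w_{1,1}=w_{1,2}=s$. Thus every $s\in[0,1]$ gives an optimum.

\paragraph{Total unimodularity:} The proof of the main theorem is complete. The argument in \cite{NWS} also asserts, as an intermediate step, that the constraint matrix is totally unimodular. The same rounding recovers this fact.

\begin{proposition}
The coefficient matrix $A$ of \eqref{eq:leaf}--\eqref{eq:share}, with \eqref{eq:share} written as $w^{(t)}_{k,i}-w_{k,i}\le0$, is totally unimodular.
\end{proposition}
\begin{proof}
By the theorem of Hoffman and Kruskal \cite{HK}, an integer matrix $A$ is totally unimodular if and only if all extreme points of $R=\{x\ge0:Ax\le b\}$ are integral for every integer vector $b$. Let $x$ be such an extreme point. Put $s_h=z_h+\sum_{u\in p(h)}z_u$, and let $s^-_h$ be the value of $s$ at the parent of $h$, or $0$ if $h$ is a root. Extend the rounding rule by
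\[
\hat z_h=\lceil s_h\rceil-\lceil s^-_h\rceil,\qquad \hat w=\lfloor w\rfloor=-\lceil -w\rceil,
\]
where $w$ is any feature variable. The path sums of $\hat z$ telescope, so rounding replaces each of the quantities $0$, $s_h$ and $-w$ by its ceiling.

Every constraint of $R$ has the form $\alpha-\beta\le m$, where $\alpha,\beta$ are two of these quantities and $m$ is an integer. Indeed, the rows of $Ax$ are
\[
s_h-0,\qquad s_h-(-w^{(t)}_{k,i}),\qquad (-w_{k,i})-(-w^{(t)}_{k,i}),
\]
and nonnegativity reads $s^-_h-s_h\le0$ and $(-w)-0\le0$. Taking ceilings preserves both $\alpha\le\beta+m$ and $\alpha=\beta+m$. So \eqref{eq:step} holds with $R$ in place of $P$, and $x=\hat x$ is integral.
\end{proof}

\paragraph{Complexity:} Computing $\hat x$ takes one traversal of each tree and one pass over the feature variables, which is linear in the number of variables. Suppose $x$ is any optimal solution of the relaxation, extreme or not. Neither point in \eqref{eq:step} has a smaller objective value than $x$, so $\hat x$ has the same value as $x$. Thus $\hat x$ is an optimal solution of (IP3), even when a solver returns a fractional optimum.

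\section{Conclusion}
We have shown that the exactness of the pruning relaxation of Nan, Wang and Saligrama follows from one observation. Stopping each path at its first positive node and rounding the feature variables down preserves feasibility and every tight constraint. The argument holds for any ensemble and any linear objective, and it extracts an optimal pruning from any optimum of the relaxation.

\begin{thebibliography}{9}

\bibitem{BTV}
D.~Bertsimas, C.-P.~Teo and R.~Vohra.
On dependent randomized rounding algorithms.
\emph{Operations Research Letters}, 24:105--114, 1999.

\bibitem{HK}
A.~J.~Hoffman and J.~B.~Kruskal.
Integral boundary points of convex polyhedra.
In \emph{Linear Inequalities and Related Systems}, pages 223--246. Princeton University Press, 1956.

\bibitem{NWS}
F.~Nan, J.~Wang and V.~Saligrama.
Optimally pruning decision tree ensembles with feature cost.
arXiv:1601.00955, 2016.

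\bibitem{NWS2}
F.~Nan, J.~Wang and V.~Saligrama.
Pruning random forests for prediction on a budget.
In \emph{Advances in Neural Information Processing Systems 29}, pages 2334--2342, 2016. arXiv:1606.05060.

\bibitem{RRV}
A.~E.~Roth, U.~G.~Rothblum and J.~H.~Vande Vate.
Stable matchings, optimal assignments, and linear programming.
\emph{Mathematics of Operations Research}, 18(4):803--828, 1993.

\bibitem{SHJ}
H.~D.~Sherali, A.~G.~Hobeika and C.~Jeenanunta.
An optimal constrained pruning strategy for decision trees.
\emph{INFORMS Journal on Computing}, 21(1):49--61, 2009.

\bibitem{Stanley}
R.~P.~Stanley.
Two poset polytopes.
\emph{Discrete \& Computational Geometry}, 1:9--23, 1986.

\bibitem{TS}
C.-P.~Teo and J.~Sethuraman.
The geometry of fractional stable matchings and its applications.
\emph{Mathematics of Operations Research}, 23(4):874--891, 1998.

\end{thebibliography}
\end{document}
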